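# The Last Bit of State-Space Models and Mamba: Correct Rounding in Constant Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Known $\mathsf{TC}^0$ simulations of Mamba round sums and products correctly, but they only approximate $\exp$, $\mathsf{SiLU}$ and $\mathsf{Softplus}$. We ask whether the bound survives when these functions are correctly rounded too. This is an instance of the Table Maker's Dilemma, and we know of no polynomial bound on the working precision that $\mathsf{Softplus}$ requires.

We prove, with no number-theoretic conjecture, that every fixed formula in arithmetic, $\exp$, $\log$ and real constants can be correctly rounded to $p$ bits by threshold circuits of size $\mathrm{poly}(p)$. The depth is an absolute constant. The circuits are $\mathsf{DLOGTIME}$-uniform apart from a table of coefficients. The key result is that, on $p$-bit integers, such a formula has the same integer part as one rational function of degree $\mathrm{poly}(p)$.

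Hence correctly rounded Mamba lies in non-uniform $\mathsf{TC}^0$. For a state-space layer with one step size and commensurate decay rates, we round the exact output of the whole layer with no table. Finally, we construct an entire function, close to $\mathsf{Softplus}$ and easy to approximate, whose correct rounding needs circuits of size $2^{p^{0.99}}$ infinitely often.

## 1 Introduction

State-space models (SSMs) such as Mamba [GD23, DG24] are a leading alternative to Transformers, and circuit complexity is the main tool for bounding what they compute. Merrill, Petty and Sabharwal [MPS24] placed log-precision SSMs in $\mathsf{L}$-uniform $\mathsf{TC}^0$. Chen, Li, Liang, Shi and Song [CLL+24], building on Chiang [Chi24], treated polynomial precision and $\mathsf{DLOGTIME}$-uniformity.

In [CLL+24], a sum or product returns the float nearest to its exact value, while a transcendental function returns some value within error $2^{-p}$. Two implementations that meet this tolerance can disagree in the last bit, and the next linear layer can magnify that bit into the answer. The simulation therefore concerns one particular implementation. The canonical semantics is *correct rounding*, in which every operation returns the nearest float.

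Correct rounding is hard because the exact value may lie extremely close to the midpoint of two floats. For $\mathsf{Softplus}(x)=\log(1+e^x)$ one needs the sign of $e^y-e^x-1$ at $p$-bit numbers $x,y$. The effective Lindemann–Weierstrass bounds that we know guarantee this sign only after exponentially many bits. For general nested formulas in $\exp$ and $\log$, the known procedures for detecting an exact tie rely on Schanuel's conjecture [MW96]. This leads to our question:

*Does Mamba stay in $\mathsf{TC}^0$ when its nonlinearities are correctly rounded?*

**Table 1.** Circuit bounds for SSMs and Mamba.

| Reference | Precision | Transcendental operations | Circuits |
|---|---|---|---|
| [MPS24] | $O(\log n)$ | approximated | $\mathsf L$-uniform $\mathsf{TC}^0$ |
| [CLL+24] | $\mathrm{poly}(n)$ | error $2^{-p}$ | $\mathsf{DLOGTIME}$-uniform $\mathsf{TC}^0$ |
| Theorem 4.4 (commensurate SSM) | $\mathrm{poly}(n)$ | whole layer exact, rounded once | $\mathsf{DLOGTIME}$-uniform $\mathsf{TC}^0$ |
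| Theorem 4.5 (Mamba) | $\mathrm{poly}(n)$ | correctly rounded | $\mathsf{TC}^0/\mathrm{poly}$ |

The answer is yes, provided that the circuit may read a table of polynomial length. Our contributions are the following.

- On $p$-bit integers, every function definable from $\exp$ has the same floor as a rational function of degree and bit length $\mathrm{poly}(p)$ (Theorem 4.1).
- Every elementary operation can be correctly rounded in $\mathsf{TC}^0/\mathrm{poly}$, including sines and cosines of arguments up to $2^p$ (Theorem 4.2). So correctly rounded Mamba is in $\mathsf{TC}^0/\mathrm{poly}$ (Theorem 4.5).
- With commensurate decay rates and moderate magnitudes, the whole Selective SSM of [CLL+24] can be correctly rounded with no table (Theorem 4.4).
- Correctly rounded Mamba cannot solve $\mathsf{NC}^1$-hard problems unless $\mathsf{NC}^1\subseteq\mathsf{TC}^0/\mathrm{poly}$ (Theorem 5.1). Smoothness and approximability alone cannot give our circuit bound (Theorem 5.2).

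We prove that the table exists, and we do not give an efficient way to find it. Removing it for $\mathsf{Softplus}$ remains open.

**Roadmap.** Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 contains the circuit constructions and Section 5 the hardness results. Section 6 concludes. Deferred proofs are in the appendix.

## 2 Related Work

**Circuit Complexity of Sequence Models.** The upper bounds in [Chi24, CLL+24, MJL+26] evaluate $\exp$ by a truncated series. Chiang also treats exact softmax Transformers, assuming an acceptance margin of $2^{-\mathrm{poly}(n)}$. The dependence of expressivity on the arithmetic is studied in [NCB26]. Maass [Maa97] needs no margin for piecewise polynomial activations. His method, like that of [BD24] for unary sums of square roots, replaces real weights by short integers in the manner of [MTT61]. We use this step too.

**The Table Maker's Dilemma.** See [LMT98, BHMZ25] for background. For $\exp$, $\log$ and other standard library functions, transcendence measures such as [NW96] bound the working precision [YY09]. Stehlé [Ste06] and Brisebarre and Hanrot [BH] locate the hard inputs of univariate functions with auxiliary polynomials. Lim et al. [LAGN21] fit polynomials to correctly rounded values by linear programming, at small precisions. Theorem 4.1 shows that the corresponding linear program for rational functions is feasible at degree $\mathrm{poly}(p)$, for any fixed number of arguments.

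**Tame Geometry.** Bombieri and Pila [BP89] introduced the method of trapping the lattice points of a curve on algebraic curves, and Habegger [Hab18] treated points near definable sets. Our main tool is the machinery developed by Binyamini, Novikov and Zak [BNZ24], using [BV22], to prove Wilkie's conjecture. Those works count points on or near a set. We need to decide on which side each point lies, and to produce all output bits at once, since bisection would take $p$ sequential rounds. Our rational switches are in the spirit of [New64, BRS95]. The counterexample of Theorem 5.2 adapts the lacunary constructions in [Pil04].

## 3 Preliminaries

Section 3.1 covers circuits and floats, Section 3.2 the operations to be rounded, and Section 3.3 the Mamba block.

**Notation.** Throughout, $p\ge2$ and $G_p^k:=\mathbb Z^k\cap[-2^p,2^p]^k$. Distances are in the sup norm. The *bit length* of an integer polynomial is that of its largest coefficient.

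### 3.1 Circuits and Floating-Point Numbers

"Uniform" means $\mathsf{DLOGTIME}$-uniform. A function is in $\mathsf{TC}^0/\mathrm{poly}$ if uniform threshold circuits of constant depth and polynomial size compute it, given a polynomial-length *advice* string that depends only on the input length. This class equals non-uniform $\mathsf{TC}^0$.

**Definition 3.1** (Floats, [Chi24]). The set $\mathbb F_p$ consists of the pairs of integers $\langle m,e\rangle$ with $|m|\in\{0\}\cup[2^{p-1},2^p)$ and $e\in[-2^p,2^p)$. The value of $\langle m,e\rangle$ is $m2^e$. We write $\mathrm{round}_p(v)$ for the float nearest to $v$. Ties go to the even significand, and a tie involving $0$ goes to $0$.

**Lemma 3.2** (Arithmetic, [HAB02] and Lemmas 10 and 11 of [Chi24]). Iterated addition, iterated multiplication and floor division of binary integers are in uniform $\mathsf{TC}^0$. So are iterated sums and products of floats, computed exactly and rounded once.

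We write $d_\oplus$, $d_\otimes$ and $d_{\rm div}$ for constants that bound these depths.

### 3.2 Elementary Operations

A *Pfaffian chain* on $\mathbb R^m$ is a list of analytic functions $g_1,\dots,g_r$ such that every first partial derivative of $g_i$ is a real polynomial in $x,g_1,\dots,g_i$. A *Pfaffian function* is a real polynomial in $x$ and such a chain.

**Definition 3.3** (Admissible function). A partial function from $\mathbb R^k$ to $\mathbb R$ is *admissible* if its graph is a coordinate projection of a set defined by a finite Boolean combination of sign conditions on Pfaffian functions.

Admissible functions are closed under composition. They include real constants, arithmetic, roots, $\operatorname{sign}$, $\min$, $\max$, $\exp$, $\log$, $\operatorname{erf}$ and $\arctan$. Hence they include $\mathsf{Softplus}$, $\mathsf{SiLU}(x)=x/(1+e^{-x})$, and the restrictions of $\sin$ and $\cos$ to $[0,2\pi)$. By Wilkie's theorem [Wil96], every set definable in $(\mathbb R,+,\times,\exp)$ is a projection of a quantifier-free one. So every function definable there is admissible.

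**Definition 3.4** (Elementary operation). An *elementary operation* is a fixed straight-line program whose gates are admissible functions or the floor function. An input in $\mathbb F_p^k$ is *valid* if the program is defined on it and the argument of every floor gate has absolute value at most $2^p$.

For example, $\sin x=\sin(x-2\pi\lfloor x/2\pi\rfloor)$ uses one floor gate. A program without floor gates is valid on its whole domain.

### 3.3 Mamba Blocks

**Definition 3.5** (Correctly rounded Mamba block). Let $X\in\mathbb F_p^{L\times D}$. Let $\mathcal L_1,\mathcal L_2,\mathcal O$ be affine projections, $\mathcal C$ a 1-D convolution, and $A=\operatorname{diag}(A_i)$ with $A_i\neq0$. Put $\widetilde X:=\mathsf{SiLU}(\mathcal C(\mathcal L_1X))$. The selection step forms affine functions $w_{t,i},z_{t,i},B_{t,i,c},C_{t,d,i}$ of $\widetilde X$, using at most two matrix products. Set $\Delta_{t,i}:=\mathsf{Softplus}(w_{t,i})\,z_{t,i}$ and

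$$\overline A_{t,i}:=\exp(\Delta_{t,i}A_i),\qquad \overline B_{t,i,c}:=\frac{\exp(\Delta_{t,i}A_i)-1}{A_i}\,B_{t,i,c},$$

$$Y_{t,d}:=\sum_{i,c}\sum_{s\le t}C_{t,d,i}\Big(\prod_{j=s+1}^t\overline A_{j,i}\Big)\overline B_{s,i,c}\,\widetilde X_{s,c}.\tag{1}$$

The output is $\mathcal O(Y\odot\mathsf{SiLU}(\mathcal L_2X))$. Iterated sums and products are rounded once. Each value of $\mathsf{SiLU}$, $\overline A$ and $\overline B$ is correctly rounded. The step $\Delta$ may be correctly rounded first, or kept exact inside the formulas for $\overline A$ and $\overline B$.

Taking $z=1$ gives the token-wise selection of [GD23]. Taking $w$ constant, with one $\Delta$, $B$ and $C$ for the whole sequence, gives the block of [CLL+24]. As in [MPS24], the SSM is evaluated in the unrolled form (1). Rounding the hidden state after every time step defines a different function, which we do not study.

## 4 Complexity of Correctly Rounded SSM and Mamba

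Section 4.1 gives the rational normal form, and Section 4.2 turns it into circuits. Section 4.3 treats the Selective SSM as a single operation. Section 4.4 treats Mamba.

### 4.1 A Rational Normal Form

**Theorem 4.1** (Rational normal form). For every admissible $f$ in $k$ variables there is a constant $c$ with the following property. For each $p$ there are $U,V\in\mathbb Z[x_1,\dots,x_k]$, of degree and bit length at most $p^c$, such that

$$V(x)>0\quad\text{and}\quad\lfloor U(x)/V(x)\rfloor=\lfloor f(x)\rfloor$$

at every $x\in G_p^k$ where $f$ is defined and $|f(x)|\le2^p$.

The function $f$ may be discontinuous. Its values may be integers, or arbitrarily close to integers.

*Proof sketch (full proof in Appendix B).* We first approximate $f$ on the grid by a rational function, using induction on $k$. Away from a singular set $Z$, we interpolate in the last variable. The grid points very close to $Z$ lie exactly on an algebraic hypersurface of degree $\mathrm{poly}(p)$, where one variable can be eliminated. Rational weights glue the two kinds of pieces together.

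Applied to the indicator of $\{y\le f(x)\}$, this gives an integer polynomial $Q(x,y)$ whose sign decides that inequality at integer points. If $S$ approximates $f$ closely, then $S+\eta\,Q(x,S)$, for a suitable small $\eta$, lies on the correct side of every integer. Linear programming makes its coefficients short. ∎

### 4.2 Correct Rounding in $\mathsf{TC}^0$

**Theorem 4.2** (Correct rounding). There is an absolute constant $d_{\rm cr}$ such that the following holds. Let $f$ be an elementary operation with $j$ floor gates. Then uniform threshold circuits of size $\mathrm{poly}(p)$ and depth $(j+1)d_{\rm cr}$ compute $\mathrm{round}_p(f(x))$ on all valid inputs. They use $\mathrm{poly}(p)$ bits of advice that depend only on $f$ and $p$.

*Proof.* Given the coefficients from Theorem 4.1 as advice, we compute $\lfloor U/V\rfloor$ in depth $d_\otimes+d_\oplus+d_{\rm div}$ by Lemma 3.2. Call this a *round*. The exponent $c$ affects only its size. All integers below have absolute value at most $2^{p+1}$, so we apply Theorem 4.1 with $p+1$.

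The value $m2^e$ of an input is an admissible function of the integers $m,e$. Order the floor gates topologically. The argument of each is an admissible function of the input integers and the outputs of earlier floor gates. So $j$ rounds compute all these outputs exactly. Then $v:=f(x)$ is an admissible function of a known tuple of integers. We append $p$ to this tuple.

The least and greatest positive floats are $v_{\min}=2^{p-1-2^p}$ and $v_{\max}=(2^p-1)2^{2^p-1}$. Let $s:=\operatorname{sign}v$ if $|v|>v_{\min}/2$, and $s:=0$ otherwise. Let $w:=\min(\max(|v|,v_{\min}),v_{\max})$. Both are admissible functions of the tuple, and $\mathrm{round}_p(v)=s\cdot\mathrm{round}_p(w)$.

One round computes $s$ and $e^*:=\lfloor\log_2w-p+1\rfloor$, so that $w2^{-e^*}\in[2^{p-1},2^p)$. Append $e^*$ to the tuple. A second round computes

$$\lfloor w2^{-e^*}+\tfrac12\rfloor\quad\text{and}\quad-\lfloor-w2^{-e^*}+\tfrac12\rfloor .$$

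These integers agree except at a tie, where they are consecutive. Let $m^*$ be their common value, or the even one. Output $\langle sm^*,e^*\rangle$, renormalized if $m^*=2^p$. This last step is in uniform $\mathsf{AC}^0$ and does not depend on $f$. ∎

The depth does not depend on how deeply $\exp$ and $\log$ are nested. For instance, any fixed $\mathsf{SiLU}$ network, evaluated over the reals and rounded once, takes depth $d_{\rm cr}$. Some advice is unavoidable in this generality, because $f$ may contain an uncomputable constant.

### 4.3 Circuit Complexity Bound for the Exact Selective SSM

Theorem 4.2 concerns a fixed number of arguments. The Selective SSM of [CLL+24] has polynomially many, but it uses a single step size. With commensurate decay rates it therefore involves only one transcendental number, and a classical measure applies.

**Lemma 4.3** (Special case of the main theorem of [NW96]). There is an absolute constant $c$ such that the following holds for all $N\ge2$. Let $\beta\ne0$ be rational, with $|\beta|\le N$ and with numerator and denominator of at most $N$ bits. Let $\alpha$ be algebraic, with degree and absolute logarithmic height at most $N$. Then $|e^\beta-\alpha|\ge\exp(-N^c)$.

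**Theorem 4.4** (Exact Selective SSM in uniform $\mathsf{TC}^0$). Consider (1) with one step size $\Delta$, with $B$ and $C$ independent of $t$, and with $A_i=k_ia$ for a float $a\neq0$ and positive integers $k_i$. Suppose that $p$, the dimensions, the $k_i$, $|\Delta a|$ and the absolute exponents of the floats $\widetilde X,B,C,\Delta,a$ are at most $\mathrm{poly}(n)$. Let $Y$ be the exact real output, with no intermediate rounding. Then $\mathrm{round}_p(Y_{t,d})$ is computable from these data in uniform $\mathsf{TC}^0$, with no advice.

*Proof.* Put $\beta:=\Delta a$. Then $Y_{t,d}$ is the value at $T=e^\beta$ of

$$\sum_{i,c}\sum_{s\le t}\frac{C_{d,i}B_{i,c}\widetilde X_{s,c}}{k_ia}\,(T^{k_i}-1)\,T^{k_i(t-s)} .$$

By Lemma 3.2 we can write this as $P(T)/q$, where $P\in\mathbb Z[T]$ has polynomial degree, and $P$ and the integer $q>0$ have polynomial bit length. If $\beta=0$ or $P=0$, output $0$.

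Otherwise, let $P'$ be any nonzero integer polynomial of polynomial degree and bit length. Its roots have polynomial degree and logarithmic height. Factoring $P'$ over $\mathbb C$ and applying Lemma 4.3 to each root gives $|P'(e^\beta)|\ge2^{-\mathrm{poly}(n)}$. Since $|\beta|\le\mathrm{poly}(n)$, polynomially many Taylor terms of $e^\beta$ determine $P'(e^\beta)$ to relative error $2^{-p-3}$. This computation is in uniform $\mathsf{TC}^0$.

Take $P'=P$ to obtain a rational approximation $\widetilde Y$. The answer is $\mathrm{round}_p(\widetilde Y)$ or an adjacent float. Since $2^{-\mathrm{poly}(n)}\le|\widetilde Y|\le2^{\mathrm{poly}(n)}$, each adjacent midpoint is a fraction $\mu_1/\mu_2$ of polynomial bit length, with $\mu_2>0$. Compare it with $Y_{t,d}$ by taking $P'=\mu_2P-\mu_1q$. A tie occurs exactly when $P'$ is the zero polynomial. ∎

The condition on $A$ covers scalar matrices, as in [DG24], and the initialization $A_i=-i$ of [GD23].

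### 4.4 Circuit Complexity Bound for Mamba

**Theorem 4.5** (Correctly rounded Mamba in $\mathsf{TC}^0$). Suppose that $p$ and all dimensions are at most $\mathrm{poly}(n)$. Then uniform threshold circuits of size $\mathrm{poly}(n)$ and constant depth compute the block of Definition 3.5 from its input and its weights. The advice depends only on $p$.

*Proof.* The formulas for $\mathsf{SiLU}$, $\Delta$, $\overline A$, $\overline B$ and the gating product form a fixed finite list of admissible functions. By Theorem 4.2, one advice string serves all their occurrences. A longest path through the block passes through:

- six sums of products (Lemma 3.2), namely $\mathcal L_1$, $\mathcal C$, two for selection, (1) and $\mathcal O$;
- four correctly rounded operations (Theorem 4.2), namely $\mathsf{SiLU}$, $\Delta$, discretization and gating.

The depth is therefore $d_{\rm mamba}=6(d_\otimes+d_\oplus)+4d_{\rm cr}$, and there are polynomially many subcircuits. ∎

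The normal form also gives a bound for a model with no rounding and no acceptance margin.

**Corollary 4.6** (Exact readout). Assign to each letter $a$ of a finite alphabet a diagonal matrix $\overline A_a\in\mathbb Q^{k\times k}$ and a vector $\overline b_a\in\mathbb Q^k$. On input $a_1\cdots a_n$, let $h_0=0$ and $h_t=\overline A_{a_t}h_{t-1}+\overline b_{a_t}$. Let $g:\mathbb R^k\to\mathbb R$ be admissible, for example a $\mathsf{SiLU}$ network with arbitrary real weights. Then the language defined by $g(h_n)>0$ is in $\mathsf{TC}^0/\mathrm{poly}$.

*Proof.* Let $q$ be a common denominator of the parameters. The vector

$$q^nh_n=\sum_{s\le n}q^{s-1}\Big(\prod_{j>s}q\overline A_{a_j}\Big)q\overline b_{a_s}$$

is integral, has $O(n)$ bits, and is computable by Lemma 3.2. Apply Theorem 4.1 to $(v,r)\mapsto\operatorname{sign}g(v/r)$ at the point $(q^nh_n,q^n)$. ∎

## 5 Hardness

We first extend the three hardness results of [CLL+24] to correct rounding. Our assumption is the non-uniform version of theirs, and the weights may depend arbitrarily on $n$.

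**Theorem 5.1.** Suppose that $\mathsf{NC}^1\not\subseteq\mathsf{TC}^0/\mathrm{poly}$. Then no family of correctly rounded Mamba networks with constantly many blocks, polynomial dimensions and polynomial precision solves the Boolean formula value problem, arithmetic formula evaluation over $\mathbb Z$, or the word problem of $S_5$.

*Proof.* Token embeddings are table lookups, so Theorem 4.5 puts such a family in $\mathsf{TC}^0/\mathrm{poly}$. The first and third problems are $\mathsf{NC}^1$-hard under $\mathsf{AC}^0$ reductions [Bus87, Bar89]. The first reduces to the second through $x\wedge y=xy$, $\neg x=1-x$ and De Morgan's law. ∎

Our second result shows that approximation lemmas alone cannot prove Theorem 4.5.

**Theorem 5.2** (An activation that is hard to round). For all $M\ge2$ and $0<\eta\le0.1$ there is an entire function $\sigma$, real on $\mathbb R$, with the following properties.

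1. $|\sigma-\mathsf{Softplus}|\le\eta$ on $[-M,M]$.
2. On $\mathbb F_p\cap[1,3/2]$, $\sigma$ can be approximated to relative error $2^{-p}$ in $\mathsf{TC}^0/\mathrm{poly}$.
3. For infinitely many $p$, every threshold circuit that computes $\mathrm{round}_p\circ\sigma$ on $\mathbb F_p\cap[1,3/2]$ has at least $2^{p^{0.99}}$ wires, whatever its depth.

*Proof sketch (full proof in Appendix C).* A polynomial with dyadic coefficients, shifted by $2^{-p}$, maps very many floats exactly to midpoints. A tiny perturbation breaks these ties according to a hard Boolean function. We repeat this at rapidly increasing precisions. ∎

## 6 Conclusion

Correct rounding does not take Mamba out of non-uniform $\mathsf{TC}^0$. The proof needs no lower bound on the distance from an exact value to a rounding boundary, because the inputs that come too close satisfy an algebraic equation of low degree. Theorem 4.2 applies equally to the activations and gates of other architectures.

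Two questions remain. Can $\mathsf{Softplus}$ be correctly rounded without advice? Can a deep network on inputs of growing length be simulated when it is evaluated exactly and rounded only once?

---

# Appendix

**Roadmap.** Appendix A states the tools we quote. Appendix B proves Theorem 4.1, and Appendix C proves Theorem 5.2.

## A Preliminaries

### A.1 Restricted Pfaffian Geometry

The sets definable from Pfaffian functions restricted to bounded boxes form an o-minimal structure. They are filtered by classes $\Omega_{F,D}$ that increase with the *format* $F$ and the *degree* $D$. A function belongs to $\Omega_{F,D}$ if its graph does.

**Fact A.1** ([BNZ24], using [BV22]). The following hold, with constants and polynomials that depend only on $F$, $k$ and the formula involved.

(a) *Formulas* (Sections 2.1, 2.3 and 3). The zero set of a real polynomial of degree $D$ in $k$ variables has format $O(1)$ and degree $\mathrm{poly}(D)$. So does any set defined by a fixed first-order formula from sets in $\Omega_{F,D}$.

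(b) *Cells* (Definition 4 and Section 3). If $Z\subseteq\mathbb R^k$ is in $\Omega_{F,D}$, then $\mathbb R^k$ has a cylindrical decomposition compatible with $Z$ into $\mathrm{poly}(D)$ cells. Each cell has format $O(1)$ and degree $\mathrm{poly}(D)$.

(c) *Derivatives* (Definition 8 and Theorem 3). If $f:\mathbb R^k\to\mathbb R$ is in $\Omega_{F,D}$, then each partial derivative of order $N$ has format $O(1)$ and degree $\mathrm{poly}(D,N)$. Its domain is the open set on which $f$ is locally $C^N$.

(d) *Parametrization* (Lemma 2). Let $Z\subseteq[0,1]^k$ be in $\Omega_{F,D}$ and have dimension $\mu$. For $r\ge1$ and $\epsilon>0$ there are $\mathrm{poly}(D,r,|\log\epsilon|)$ maps $(0,1)^\mu\to Z$ of class $C^r$ whose partial derivatives of order at most $r$ are bounded by $1$, such that every point of $Z$ is within $\epsilon$ of one of their images.

(e) *Restriction* (as in the proof of Corollary 1). Let $Y\subseteq\mathbb R^m$ be defined by sign conditions on Pfaffian functions on $\mathbb R^m$. Then the format and degree of $Y\cap[-M,M]^m$ are bounded independently of $M$.

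We also use two standard consequences of o-minimality [vdD98]. A definable function on $\mathbb R^k$ is $C^N$ on a dense open set. A definable subset of $\mathbb R^k$ with empty interior has dimension less than $k$.

We call a set or function *simple* if it has format $O(1)$ and degree $\mathrm{poly}(p)$. By (a), real constants in a definition do not affect simplicity. A rational function is *regular* if it is written as $U/V$ with $V>0$ on all of $\mathbb R^k$. Its degree is $\max(\deg U,\deg V)$.

### A.2 Short Solutions of Linear Inequalities

**Lemma A.2** (The argument of [MTT61]). Consider a finite system of homogeneous linear inequalities, strict or weak, in $M$ unknowns. Suppose its coefficients are integers of absolute value at most $K\ge1$. If it has a real solution, then it has an integer solution with entries of absolute value at most $M!\,K^M$.

*Proof.* By scaling, we may replace each "$>0$" by "$\ge1$". A minimal face of the resulting nonempty polyhedron is an affine subspace, obtained by turning at most $M$ independent constraints into equations. Cramer's rule gives a point of this subspace whose numerators, over a common denominator, are bounded by $M!\,K^M$. Multiply by the absolute value of that denominator. ∎

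The bound does not depend on the number of inequalities.

## B Proof of the Rational Normal Form

Section B.1 traps the grid points near a thin set. Section B.2 proves the approximation theorem, and Section B.3 makes the floor exact. Throughout, $H:=2^p$ and $G:=G_p^k$.

### B.1 Grid Points Near a Thin Set

The first lemma is a version of the auxiliary polynomial method of [BP89, Hab18, BNZ24].

**Lemma B.1.** Let $Z\subseteq\mathbb R^k$ be closed and simple, with empty interior. There are $\delta=2^{-\mathrm{poly}(p)}$ and a nonzero $P\in\mathbb Z[x_1,\dots,x_k]$, of degree and bit length $\mathrm{poly}(p)$, that vanishes at every point of $G$ within distance $\delta$ of $Z$.

*Proof.* The positive integers $C_1,C_2$ below depend only on $k$, and $C_2$ is large in terms of $C_1$ and $k$. Put

$$d:=4C_2^kp^{k-1},\qquad r:=C_2dp,\qquad\delta:=2^{-r}.$$

For a polynomial, let $\|\cdot\|$ be the sum of the absolute values of its coefficients.

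If $Z\cap[-2H,2H]^k$ is empty, take $P=1$. Otherwise rescale this set into $[0,1]^k$ and apply Fact A.1(d) with $\epsilon=2^{-r}$. Its dimension $\mu$ is at most $k-1$. Replace each map by its Taylor polynomial of degree less than $r$ at the centre of the cube. The error is at most $(k/2)^r/r!\le2^{-r}$.

Undoing the rescaling gives $\mathrm{poly}(p)$ polynomial maps $T:\mathbb R^\mu\to\mathbb R^k$, whose coordinates satisfy $\|T_i\|\le6e^kH$. Each $x\in G$ within $\delta$ of $Z$ satisfies

$$|x-T(v)|\le9H2^{-r}\quad\text{for some }T\text{ and some }v\in[-\tfrac12,\tfrac12]^\mu.\tag{2}$$

Fix $T$. Let $\mathcal P$ be the set of integer polynomials of degree less than $d$ in each variable, with coefficients of absolute value less than $2^{dp}$. For a suitable $C_1$, independent of $d$ and $r$, the number $\Lambda:=2^{C_1dp}$ bounds both $\|Q\circ T\|$ and the Lipschitz constant of $Q$ on $[-6e^kH,6e^kH]^k$, for every $Q\in\mathcal P$.

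The polynomial $Q\circ T$ has at most $r^{k-1}$ coefficients of total degree less than $r$. Cut $[-\Lambda,\Lambda]$ into at most $2^{3r}$ intervals of length $2^{-2r}$. Recording the interval of each such coefficient sorts $\mathcal P$ into at most $2^{3r^k}$ classes.

There are $2^{d^{k+1}p}=2^{4r^k}$ members of $\mathcal P$ with nonnegative coefficients, so two of them share a class. Their difference $P_T\in\mathcal P$ is nonzero. If $x$ satisfies (2) for this $T$, then

$$|P_T(x)|\le r^{k-1}2^{-2r}+\Lambda2^{-r}+9H\Lambda2^{-r}<1 .$$

The three terms bound the low-degree part of $P_T(T(v))$, its remaining part, and the effect of moving from $T(v)$ to $x$. Since $P_T(x)$ is an integer, it is zero. Take $P:=\prod_TP_T$. ∎

### B.2 Rational Approximation on the Grid

**Theorem B.2.** For all $k$ and $F$ there is a constant $c$ with the following property. For every $p\ge 2$ and every $f:\mathbb R^k\to[-2^p,2^p]$ in $\Omega_{F,p}$, there is a regular rational function $R$ of degree at most $p^c$ with $|R-f|\le2^{-p}$ on $G_p^k$.

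Replacing $p$ by a polynomial in $p$ gives the form in which we use this theorem. A simple function bounded by $2^{\mathrm{poly}(p)}$ can be approximated at degree $\mathrm{poly}(p)$, to any prescribed error $2^{-\mathrm{poly}(p)}$, on the integer points of size $2^{\mathrm{poly}(p)}$.

*Proof.* We use induction on $k$, for all formats simultaneously. For $k=0$ the function is a constant. Let $k\ge1$, and write $x=(x',t)$ with $t\in\mathbb R$. Put $N:=2p+2$ and $\varepsilon:=H2^{-N}=2^{-p-2}$. All implied constants depend only on $k$ and $F$.

A *patch* is a pair of functions

$$u(x)=\frac{t-\gamma(y)}{\ell},\qquad\pi(x)=\sum_\nu g_\nu(y)\,\lambda_\nu(u(x)),\qquad\text{where }y=x'-ta,$$

whose data satisfy these conditions:

- $a\in\mathbb Z^{k-1}$ has entries of size $\mathrm{poly}(p)$, and $2^{-\mathrm{poly}(p)}\le\ell\le H$;
- $\gamma$ and the $g_\nu$ are simple functions $\mathbb R^{k-1}\to[-5H,5H]$;
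- the $\lambda_\nu$ are at most $N$ univariate polynomials, of degree less than $N$ and with coefficients bounded by $2^{\mathrm{poly}(p)}$.

A patch is *sound* if $|\pi(x)-f(x)|\le\varepsilon$ for all $x\in G$ with $|u(x)|\le3$. It *covers* $x$ if $|u(x)|\le1/2$. Setting $\gamma(y)=5H$ switches the patch off over $y$, since then $|u(x)|\ge4$ for $x\in G$.

Steps 1 to 3 construct $\mathrm{poly}(p)$ sound patches that cover $G$. Step 4 glues them.

**Step 1: The singular set.** Let $O$ be the dense open set on which $f$ is locally $C^{N+1}$. Let $O_+,O_-,O_0$ be the interiors of the subsets of $O$ on which $\partial_t^{N+1}f$ is positive, negative and zero. Put

$$Z:=\big(\mathbb R^k\setminus(O_+\cup O_-\cup O_0)\big)\cup\{t=0\}.$$

This set is closed and has empty interior. It is simple by Fact A.1(a,c). A segment in the $t$-direction that misses $Z$ lies in just one of the three disjoint open sets. So $\partial_t^Nf$ is monotone on it.

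Take $\delta$ and $P$ from Lemma B.1. Take also a cell decomposition compatible with $Z$, by Fact A.1(b). The cells that are graphs over cells of $\mathbb R^{k-1}$ give $\mathrm{poly}(p)$ simple functions $\beta_j(x')$, which we extend by zero. Every boundary point of a fibre $Z_{x'}\subseteq\mathbb R$ equals some $\beta_j(x')$.

**Step 2: Points far from $Z$.** We make one patch for each $j$, each power of two $\ell\in[\delta/128,H]$, and each integer $i$ with $|i|\le128$. Take $a=0$ and $b(x'):=\beta_j(x')+i\ell$.

Put $\gamma(x'):=b(x')$ if $|b(x')|\le2H$ and $[b(x')-50\ell,\,b(x')+50\ell]$ misses $Z_{x'}$. Otherwise put $\gamma(x'):=5H$. For $0\le\nu<N$, let

$$g_\nu(x'):=f(x',\gamma(x')+\ell\nu/N),$$

and let $\lambda_\nu$ be the Lagrange basis for the nodes $\nu/N$. The functions $\gamma$ and $g_\nu$ are simple by Fact A.1(a).

To check soundness, let $x\in G$ with $|u(x)|\le3$. The patch is then switched on. The function $\phi(s):=f(x',\gamma(x')+\ell s)$ is bounded by $H$ on $[-50,50]$, and $\phi^{(N)}$ is monotone there.

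Let $\xi\in[-3,3]$. By monotonicity, $|\phi^{(N)}|\ge|\phi^{(N)}(\xi)|$ throughout one of the intervals $[\xi-47,\xi]$ and $[\xi,\xi+47]$. The $N$-th finite difference of $\phi$ across that interval, with step $47/N$, has absolute value at most $2^NH$. It also equals $(47/N)^N\phi^{(N)}(\zeta)$ for some $\zeta$ in the interval. Hence $|\phi^{(N)}(\xi)|\le H(2N/47)^N$. The interpolation remainder formula and $N!\ge(N/e)^N$ give

$$|\pi(x)-f(x)|\le\frac{4^N}{N!}\,H\Big(\frac{2N}{47}\Big)^N\le H\Big(\frac{8e}{47}\Big)^N\le\varepsilon .$$

These patches cover every $x\in G$ at distance more than $\delta$ from $Z$. Indeed, $\rho:=\operatorname{dist}(t,Z_{x'})$ lies in $(\delta,H]$, because $0\in Z_{x'}$. It is attained at a boundary point $\beta_j(x')$. Choose $\ell$ with $64\ell\le\rho<128\ell$, and then $i$ with $|t-b(x')|\le\ell/2$. Then $|i|\le128$ and $|b(x')|\le2H$, and $b(x')$ is at distance more than $63\ell$ from $Z_{x'}$. So this patch is switched on and covers $x$.

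**Step 3: Points close to $Z$.** The remaining points of $G$ satisfy $P(x)=0$. Let $P_{\rm top}$ be the homogeneous part of $P$ of highest degree. The polynomial $P_{\rm top}(\cdot,1)$ is nonzero, so $P_{\rm top}(a,1)\ne0$ for some $a\in\{0,\dots,\deg P\}^{k-1}$. Put

$$\widehat P(y,s):=P(y+sa,s).$$

Its leading coefficient in $s$ is the nonzero constant $P_{\rm top}(a,1)$. Its zero set therefore has finite fibres over $\mathbb R^{k-1}$. By Fact A.1(a,b), this set is the union of the graphs of $\mathrm{poly}(p)$ simple partial functions $\rho_j(y)$.

We make one patch for each $j$. Put $\gamma(y):=\rho_j(y)$ if this is defined and has absolute value at most $2H$, and $\gamma(y):=5H$ otherwise. Use the single term

$$\pi(x):=g_0(y):=f(y+\gamma(y)a,\ \gamma(y)).$$

It remains to choose $\ell$. For $x\in G$ and $y=x'-ta$, the polynomial

$$\tau\mapsto\widehat P(y,t+\tau)=P(x'+\tau a,\ t+\tau)$$

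is nonzero. Its coefficients are integers, bounded by some $K=2^{\mathrm{poly}(p)}$ that does not depend on $x$. By Cauchy's bound, each of its nonzero roots has $|\tau|\ge1/(K+1)$. Take $\ell:=1/(4K+4)$.

If $|u(x)|\le3$, then $\gamma(y)-t$ is a root of absolute value at most $3\ell$, so it is zero. Thus $\pi(x)=f(x)$, and the patch is sound. If $P(x)=0$, then $t=\rho_j(y)$ for some $j$, and that patch has $u(x)=0$. So all of $G$ is now covered.

**Step 4: Gluing.** For $x\in G$, the point $y$ is integral and has size $2^{\mathrm{poly}(p)}$. Changing the values of $\gamma$ and the $g_\nu$ by at most $\theta\le1$ changes $u$ and $\pi$ by at most $2^{\mathrm{poly}(p)}\theta$, where the polynomial does not depend on $\theta$. Choose $\theta=2^{-\mathrm{poly}(p)}$ so that this change is at most $\varepsilon$.

The functions $\gamma$ and $g_\nu$ are simple and have $k-1$ variables. By the induction hypothesis, we can replace them by regular rational functions of degree $\mathrm{poly}(p)$, with error at most $\theta$ at all these points $y$. Index the patches by $j\le J=\mathrm{poly}(p)$. We obtain regular rational functions $\widetilde u_j,\widetilde\pi_j$ of degree $\mathrm{poly}(p)$ such that, at every $x\in G$:

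- some $j$ has $|\widetilde u_j|\le1$;
- every $j$ with $|\widetilde u_j|\le2$ has $|\widetilde\pi_j-f|\le2\varepsilon$;
- every $j$ has $|\widetilde\pi_j-f|\le K'$, for a common bound $K'=2^{\mathrm{poly}(p)}$.

For an integer $m\ge1$, put

$$w_j:=\frac1{1+\widetilde u_j^{\,2m}},\qquad R:=\frac{\sum_jw_j\widetilde\pi_j}{\sum_jw_j}.$$

The function $R$ is regular. On $G$ we have $\sum_jw_j\ge1/2$, while $w_j\le4^{-m}$ whenever $|\widetilde u_j|>2$. Hence

$$|R-f|\le2\varepsilon+2JK'4^{-m}\le4\varepsilon=2^{-p}$$

for a suitable $m=\mathrm{poly}(p)$. Degrees at most add under sums, products and quotients, so $R$ has degree $\mathrm{poly}(p)$. ∎

### B.3 From Approximation to the Exact Floor

*Proof of Theorem 4.1.* **Restriction.** Write the graph of $f$ as the projection of a set $Y\subseteq\mathbb R^m$, as in Definition 3.3. Since $G$ is finite, there is an $M$ such that the projection of $Y\cap[-M,M]^m$ contains $(x,f(x))$ for every $x\in G$ in the domain of $f$.

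Keep the value $f(x)$ wherever $(x,f(x))$ lies in this projection and $|f(x)|\le H$. Use the value $0$ everywhere else. The new function agrees with $f$ at all points that the theorem concerns, and it is simple by Fact A.1(a,e). We call it $f$ from now on.

**A sign polynomial.** Let $\chi(x,y):=1$ if $y\le f(x)$, and $\chi(x,y):=-1$ otherwise. This function is simple. By Theorem B.2, a regular rational function of degree $\mathrm{poly}(p)$ is within $1/2$ of $\chi$ on $G_{p+1}^{k+1}$. Its numerator $Q$ satisfies $\chi Q>0$ on that grid.

These conditions are homogeneous linear inequalities in the $\mathrm{poly}(p)$ coefficients of $Q$, with integer data of $\mathrm{poly}(p)$ bits. By Lemma A.2 we may take $Q$ integral, of bit length $\mathrm{poly}(p)$. Then

$$\chi(x,y)\,Q(x,y)\ge1\quad\text{on }G_{p+1}^{k+1}.\tag{3}$$

Choose $K=2^{\mathrm{poly}(p)}\ge1$ that bounds $|Q|$ and $|\partial_yQ|$ on $[-2H,2H]^{k+1}$.

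**The correction.** Put $\eta:=1/(16K^2)$. By Theorem B.2 there is a regular $S$ of degree $\mathrm{poly}(p)$ with $|S-f|\le\eta/4$ on $G$. Define

$$R(x):=S(x)+\eta\,Q(x,S(x)).$$

This function is regular and has degree $\mathrm{poly}(p)$. On $G$ it satisfies $|R-f|\le\eta/4+\eta K\le1/(8K)$.

Fix $x\in G$. If no integer is within $1/(8K)$ of $f(x)$, then $\lfloor R(x)\rfloor=\lfloor f(x)\rfloor$. Otherwise let $y$ be such an integer. Then $|S(x)-y|\le1/(4K)$, so $|Q(x,S(x))-Q(x,y)|\le1/4$. By (3),

$$\chi(x,y)\big(R(x)-f(x)\big)\ge\frac{3\eta}4-\frac\eta4>0 .$$

Thus $R(x)>f(x)$ if $f(x)\ge y$, and $R(x)<f(x)$ if $f(x)<y$. Both numbers are within $1/4$ of $y$, so their floors agree in either case.

**Short coefficients.** Writing $R=U/V$, we have shown that

$$\lfloor f(x)\rfloor\,V(x)\le U(x)<(\lfloor f(x)\rfloor+1)\,V(x)\qquad\text{for all }x\in G .$$

These are homogeneous linear inequalities in the coefficients of $U$ and $V$, again with integer data of $\mathrm{poly}(p)$ bits. Lemma A.2 gives an integer solution of bit length $\mathrm{poly}(p)$. For this solution, the inequalities force $V(x)>0$ and $\lfloor U(x)/V(x)\rfloor=\lfloor f(x)\rfloor$ on $G$. ∎

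## C An Entire Activation That Is Hard to Round

*Proof of Theorem 5.2.* Let $\sigma_0$ be a polynomial with dyadic coefficients that is within $\eta/2$ of $\mathsf{Softplus}$ on $[-M,M]$. Put $\eta_1:=\eta/4$. We construct dyadic polynomials $\sigma_j$ and numbers $0<\eta_{j+1}\le\eta_j/2$ such that

$$|\sigma_j(z)-\sigma_{j-1}(z)|\le\eta_j\quad\text{for all complex }z\text{ with }|z|\le M+j .\tag{4}$$

The limit $\sigma$ is then entire and satisfies property 1. Since $\mathsf{Softplus}$ maps $[1,3/2]$ into $(1.31,1.71)$, the function $\sigma$ and all the $\sigma_j$ map this interval into $(1.2,1.9)$. Property 2 follows from Lemma 3.2, with the first $O(p)$ Taylor coefficients of $\sigma$, each to $O(p)$ bits, as advice.

**Stage $j$.** Suppose that $\sigma_{j-1}$ has degree at most $d\ge1$ and coefficients in $2^{-b}\mathbb Z$, with $b\ge0$. For an integer $q$, put $p:=b+d(q+1)+2$. Take $q$ so large that:

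- $p$ exceeds the precisions of all earlier stages;
- $2^{-p}\le\eta_j/2$ and $q/3\ge p^{0.99}$;
- some $\psi:\{0,1\}^q\to\{0,1\}$ needs threshold circuits with at least $2^{q/3}$ wires.

The last condition holds for large $q$ because circuits with $s\ge q$ wires compute only $2^{O(s\log s)}$ functions.

For $0\le i<2^q$ let $x_i:=1+i2^{-q-1}$, which lies in $\mathbb F_p\cap[1,3/2]$. By interpolation and scaling, there is an integer polynomial $Q$ with $Q(x_i)\ge1$ when $\psi(i)=1$ and $Q(x_i)\le-1$ otherwise. Choose a power of two $\epsilon$ with $\epsilon|Q(z)|\le2^{-p-1}$ for $|z|\le M+j$. In particular, $\epsilon\le2^{-p-1}$. Set

$$\sigma_j:=\sigma_{j-1}+2^{-p}+\epsilon Q,\qquad\eta_{j+1}:=\epsilon/4 .$$

Then (4) holds, and $\eta_{j+1}\le\eta_j/2$.

**The last bit.** The floats in $[1,2)$ are the multiples of $2^{1-p}$. By the choice of $p$, the value $\sigma_{j-1}(x_i)$ is a multiple of $2^{2-p}$. So it is a float with an even significand, and $\mu_i:=\sigma_{j-1}(x_i)+2^{-p}$ is the midpoint just above it.

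All later stages together move $\sigma_j(x_i)$ by at most $2\eta_{j+1}=\epsilon/2$. Therefore $\sigma(x_i)-\mu_i$ has the sign of $Q(x_i)$ and has absolute value less than $2^{-p}$. It follows that the last significand bit of $\mathrm{round}_p(\sigma(x_i))$ is $\psi(i)$.

The encoding of $x_i$ consists of the bits of $i$ and constants. A circuit for $\mathrm{round}_p\circ\sigma$ thus restricts to a circuit for $\psi$, and it has at least $2^{q/3}\ge2^{p^{0.99}}$ wires. Each stage supplies a new $p$, which proves property 3. ∎
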